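\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Q}{\mathcal{Q}}

\begin{document}

\title{Mixed Finite Differences for Gradient Approximation\\ from Rounded Function Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gradient estimates that mix central differences at $m$ step sizes average out independent noise. We ask whether they also average out rounding, which is a deterministic function of the data. For values rounded to multiples of $\Delta$, the classical analysis gives an error of order $\Delta^{2/3}$, while a white noise model predicts $\Delta^{2/3}m^{-1/3}$. We determine the worst-case error over smooth strongly convex functions on $\R^n$ with Lipschitz Hessian, and find that it follows neither law. The normalized mixed finite difference scheme of Boresta, Colombo, De Santis and Lucidi has error $\Delta^{3/4}+\min\{\Delta^{2/3},\Delta^{1/2}/m\}$, up to a factor $m^\varepsilon$, and no other weights on equispaced steps do better. The Gaussian filters from which that scheme is derived have errors of exact order $\Delta^{3/4}$ (along coordinate lines) and $\Delta^{(n+2)/(n+3)}$ (over the whole space). The best linear formula with $N$ evaluations has error $\Delta^{(n+2)/(n+3)}+\Delta^{2/3}N^{-1/3}$, up to a logarithmic factor, and steps taken on two scales attain it. Finally, gradient descent with the mixed scheme locates the minimizer to within $O(\Delta+\Delta^{1/2}/m)$, and no algorithm can improve the term $\Delta$.
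\end{abstract}

\section{Introduction}

In derivative free optimization the objective is often a simulator or an instrument that reports a fixed number of digits. The algorithm then sees the true values rounded to multiples of some unit $\Delta$. This error is usually treated as bounded noise \cite{BCCS,BCS} or as random noise \cite{MW}. In the first model, Central Finite Differences (CFD) with step $\sigma$ estimate the gradient of a function with Lipschitz Hessian with error $O(\sigma^2+\Delta/\sigma)$. The best step gives the familiar order $\Delta^{2/3}$, and further evaluations cannot improve it. In the second model, further evaluations always help.

Boresta, Colombo, De Santis and Lucidi \cite{BCDL} designed a scheme that makes use of further evaluations. They start from the Gaussian smoothed gradient $G_\sigma$ \cite{NS} and replace it by a filter $\overline G_\sigma$ acting along the coordinate lines (see also \cite{ZTLZ}). A trapezoidal rule then turns $\overline G_\sigma$ into a convex combination of central differences at $m$ equispaced steps, called NMXFD. They prove a deterministic error bound for exact data, and a variance bound of order $1/m$ for independent noise.

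Rounding falls under neither result, and this paper asks whether mixing filters it as well. If rounding errors were independent, the bounds of \cite{BCDL} would give an error of order $\Delta^{2/3}m^{-1/3}$. We look instead for guarantees that hold at every point, for every smooth strongly convex function with Lipschitz Hessian. The answers are collected in Table~\ref{tab}.

\begin{table}[ht]
\centering
\caption{Order of the worst-case gradient error at the best scale $\sigma$, for fixed $n$. The upper bounds carry an extra factor $m^\varepsilon$ in the third row and $(\log N)^{1/3}$ in the fourth.}
\label{tab}
\smallskip
\begin{tabular}{lll}
\toprule
Scheme & Error & Lower bound valid for\\
\midrule
Full filter $G_\sigma$ & $\Delta^{(n+2)/(n+3)}$ & all linear formulas\\
Line filter $\overline G_\sigma$ & $\Delta^{3/4}$ & all coordinatewise formulas\\
NMXFD, $m$ steps & $\Delta^{3/4}+\min\{\Delta^{2/3},\Delta^{1/2}/m\}$ & all weights on $m$ equispaced steps\\
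Two-scale steps, $N$ nodes & $\Delta^{(n+2)/(n+3)}+\Delta^{2/3}N^{-1/3}$ & all linear formulas with $N$ nodes\\
\bottomrule
\end{tabular}
\end{table}

Thus mixing does pass the order $\Delta^{2/3}$. With equispaced steps, however, it gains at most a constant factor until $m$ reaches $\Delta^{-1/6}$, and it stops gaining near $m=\Delta^{-1/4}$. The initial delay is caused by an arithmetic resonance, and other steps remove it. The final saturation cannot be avoided by a linear formula. Rounding also separates the two filters of \cite{BCDL}, which have the same order of accuracy on exact data.

The closest earlier work we know concerns the quantization of frame coefficients in $\R^d$. Wang and Xu \cite{WX} and Zhou and Xu \cite{ZX} showed that the white noise model fails there, and that canonical linear reconstruction has an error floor of order $\Delta^{(d+1)/2}$; random frames are treated in \cite{MY}. In that setting the data are exactly linear in the unknown, so there is no truncation error to balance. G\"unt\"urk \cite{Gu} used discrepancy and exponential sums to bound quantization errors, and we use the same classical tools. In digital geometry, where the sample spacing equals $\Delta$, the rate $\Delta^{2/3}$ is known for binomial derivative filters \cite{MBF} and, on average, for tangent estimators on convex shapes \cite{LV}. For strongly convex functions, Theorem~\ref{th:nmx} gives the uniform rate $\Delta^{3/4}$ at that spacing. To our knowledge the rates in Table~\ref{tab} are new.

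Section~\ref{s:filters} states the problem, analyzes the two filters and proves the lower bounds for general formulas. Section~\ref{s:equi} deals with NMXFD, and Section~\ref{s:new} constructs the two-scale steps. Section~\ref{s:descent} studies NMXFD inside a descent method, and Section~\ref{s:concl} concludes. A number-theoretic lemma is proved in the Appendix.

\section{The Gradient Estimate with Rounded Data}\label{s:filters}

Fix $n\ge1$, $0<\mu<L$ and $H>0$. Let $\F_n$ be the class of functions $f\in C^2(\R^n)$ whose Hessian is $H$-Lipschitz and satisfies $\mu I\preceq\nabla^2f\preceq LI$. Let $\Q_n$ be the set of quadratic polynomials in $\F_n$. For $0<\Delta\le1$, the available data are the values of $[f]$, where
\[
[y]=\Delta\Big\lfloor \frac y\Delta+\frac12\Big\rfloor=y+\Delta\,\rho\Big(\frac y\Delta\Big),
\qquad \rho(u)=\Big\lfloor u+\frac12\Big\rfloor-u .
\]
The sawtooth $\rho$ has period one and $|\rho|\le1/2$. Outside $\frac12+\Z$ it is the sum of the series
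\begin{equation}\label{eq:series}
\rho(u)=\sum_{k\ge1}\frac{(-1)^k}{\pi k}\sin 2\pi ku ,
\end{equation}
whose partial sums are uniformly bounded. We put $\chi(u)=\exp(2\pi\mathrm{i}u)$ and $\hat w(\xi)=\int w(s)\chi(-\xi^Ts)\,ds$.

The notation $a\lesssim b$ means $a\le Cb$. The constant may depend on $n,\mu,L,H$, on the truncation parameter $S$ of Section~\ref{s:equi}, and on $\varepsilon$ when one appears. It never depends on $\Delta$, $\sigma$, $m$, $N$ or $f$. We write $a\asymp b$ when $a\lesssim b\lesssim a$. Throughout,
\[
A=\sigma^2/\Delta .
\]

A \emph{linear formula} is an operator
\[
Tf(x)=\int_{\R^n}f(x+t)\,d\nu(t),
\]
where $\nu$ is a finite $\R^n$-valued Borel measure with $\int\|t\|^2d|\nu|<\infty$. The measure may depend on $\Delta$ and on the class, but not on $f$. The formula has \emph{$N$ nodes} if $\nu$ is supported on at most $N$ points. Its error is
\[
E(T)=\sup_{f\in\F_n}\big\|T[f](0)-\nabla f(0)\big\| .
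\]
Since $\F_n$ is translation invariant, $E(T)$ bounds the error at every point.

We call $T$ \emph{coordinatewise} if, for each $i$, the $i$th component of $\nu$ is supported on the $i$th axis. The restriction of $f\in\F_n$ to an axis belongs to $\F_1$. Conversely, each $\phi\in\F_1$ is such a restriction: take $\phi(x_i)+\frac\mu2\sum_{l\ne i}x_l^2$. Up to a factor $\sqrt n$, coordinatewise formulas can therefore be analyzed with $n=1$.

Some assumption on curvature is needed to pass the order $\Delta^{2/3}$. Let
\[
\Psi(s)=s_1e^{-\pi\|s\|^2}.
\]
For a small constant $c$, the functions $\pm c\Delta\Psi(x/\Delta^{1/3})$ have $H$-Lipschitz Hessians and are both rounded to zero everywhere. Their gradients at the origin differ by $2c\Delta^{2/3}$.

Let $\varphi$ denote the standard Gaussian density in the relevant dimension, and $e_1,\dots,e_n$ the canonical basis. The two filters considered in \cite{BCDL} are
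\[
G_\sigma f(x)=\frac1\sigma\int_{\R^n}f(x+\sigma s)\,s\,\varphi(s)\,ds,
\qquad
\big(\overline G_\sigma f(x)\big)_i=\frac1\sigma\int_{\R}f(x+\sigma se_i)\,s\,\varphi(s)\,ds .
\]

\begin{theorem}\label{th:filters}
For every $\sigma>0$,
\[
E(G_\sigma)\lesssim\sigma^2+\frac\Delta\sigma\Big(\frac\Delta{\sigma^2}\Big)^{n/2},
\qquad
E(\overline G_\sigma)\lesssim\sigma^2+\frac{\Delta^{3/2}}{\sigma^2}.
\]
In particular, $E(G_\sigma)\lesssim\Delta^{(n+2)/(n+3)}$ for $\sigma^2=\Delta^{(n+2)/(n+3)}$, and $E(\overline G_\sigma)\lesssim\Delta^{3/4}$ for $\sigma=\Delta^{3/8}$.
\end{theorem}

\begin{proof}
The second bound is the case $n=1$ of the first. Let $q\in\Q_n$ and $k\ge1$. The distributional Fourier transform of $s\mapsto\chi(kq(\sigma s)/\Delta)$ has constant modulus $\det(kA\nabla^2q)^{-1/2}$. Hence, for any Schwartz function $w$,
\[
\Big|\int\chi\big(kq(\sigma s)/\Delta\big)w(s)\,ds\Big|\le(kA\mu)^{-n/2}\|\hat w\|_1 .
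\]
The level sets of $q$ have measure zero, so \eqref{eq:series} can be integrated term by term. For real $w$ this gives
\begin{equation}\label{eq:disp}
\Big|\int\rho\big(q(\sigma s)/\Delta\big)w(s)\,ds\Big|\lesssim A^{-n/2}\|\hat w\|_1 .
\end{equation}
The filter $G_\sigma$ is exact on quadratics. Taking $w=s_i\varphi(s)$, we obtain
\begin{equation}\label{eq:quad}
\|G_\sigma[q](0)-\nabla q(0)\|\lesssim\frac\Delta\sigma A^{-n/2}.
\end{equation}

Now let $f\in\F_n$, and let $q\in\Q_n$ be its Taylor polynomial of degree two at the origin. For an integer $\ell\ge1$, on the shell $\ell-1\le\|s\|<\ell$ we have
\[
|f-q|(\sigma s)\le r_\ell:=H\sigma^3\ell^3/6,
\qquad
\|s\|\varphi(s)\le\ell e^{-(\ell-1)^2/4}e^{-\|s\|^2/4}.
\]
Rounding is monotone, so on this shell $|[f]-[q]|\le[q+r_\ell]-[q-r_\ell]$. The right side is nonnegative on all of $\R^n$, and it equals
\[
2r_\ell+\Delta\rho\big((q+r_\ell)/\Delta\big)-\Delta\rho\big((q-r_\ell)/\Delta\big).
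\]
Applying \eqref{eq:disp} to $q\pm r_\ell$ with $w=e^{-\|s\|^2/4}$, we find
\begin{align*}
\sigma\big\|G_\sigma[f](0)-G_\sigma[q](0)\big\|
&\le\sum_{\ell\ge1}\ell e^{-(\ell-1)^2/4}\int_{\R^n}\big([q+r_\ell]-[q-r_\ell]\big)(\sigma s)\,e^{-\|s\|^2/4}\,ds\\
&\lesssim\sigma^3+\Delta A^{-n/2}.
\end{align*}
Since $\nabla q(0)=\nabla f(0)$, this and \eqref{eq:quad} prove the theorem.
\end{proof}

We next show that no other kernel improves these rates. Put
\[
\lambda_0=(\mu+L)/2,\qquad f_0(t)=\lambda_0\|t\|^2/2 .
\]
Fix $c_0>0$ so small that $f_0\pm c_0r^3\Psi(\cdot/r)\in\F_n$ for all $0<r\le1$. The following lemma lists what a small error requires of a formula.

\begin{lemma}\label{lem:nec}
Let $E(T)\le E$, where $0<E\le c_0/2$, and put $r=(2E/c_0)^{1/2}$. Then the first component $\nu_1$ of the measure of $T$ satisfies
\begin{equation}\label{eq:nec}
\int t_1\,d\nu_1=1,\qquad
\int\Psi(t/r)\,d\nu_1\ge\frac1{2r},\qquad
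\sup_{f\in\F_n}\Big|\int\chi(f/\Delta)\,d\nu_1\Big|\le\frac{2\pi E}\Delta .
\end{equation}
\end{lemma}

\begin{proof}
Let $b(f)=\int f\,d\nu_1-\partial_1f(0)$. For $f\in\F_n$ and $\beta\in\R$, the first component of the error on $f+\beta\Delta$ is
\[
b(f)+\beta\Delta\,\nu_1(\R^n)+\Delta\int\rho(f/\Delta+\beta)\,d\nu_1 .
\]
Its modulus is at most $E$ for every $\beta$, so $\nu_1(\R^n)=0$. It is then a function of $\beta$ of period one, and its Fourier coefficients have modulus at most $E$. The coefficient of order zero gives $|b(f)|\le E$. By \eqref{eq:series}, the coefficient of order one gives the third assertion.

The functional $b$ is linear. It is bounded on the functions $f_0+\alpha t_1$, $\alpha\in\R$, which gives the first assertion. Applying it to $f_0\pm c_0r^3\Psi(\cdot/r)$ gives
\[
\Big|c_0r^3\int\Psi(t/r)\,d\nu_1-c_0r^2\Big|\le E=\frac{c_0r^2}2,
\]
and the second assertion follows.
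\end{proof}

\begin{theorem}\label{th:lower}
Every linear formula satisfies $E(T)\gtrsim\Delta^{(n+2)/(n+3)}$, and every coordinatewise formula satisfies $E(T)\gtrsim\Delta^{3/4}$. A linear formula with $N$ nodes also satisfies
\[
E(T)\gtrsim\Delta^{2/3}N^{-1/3}.
\]
\end{theorem}

\begin{proof}
There is nothing to prove if $E(T)>c_0/2$. Otherwise it suffices to bound from below any $E$ as in Lemma~\ref{lem:nec}. Consider the complex measure $\tilde\nu=\chi(f_0/\Delta)\,\nu_1$. The functions $f_0(t)-\Delta\xi^Tt$ belong to $\F_n$, so \eqref{eq:nec} gives
\begin{equation}\label{eq:flat}
\Big|\int\chi(-\xi^Tt)\,d\tilde\nu(t)\Big|\le\frac{2\pi E}\Delta\qquad\text{for all }\xi\in\R^n .
\end{equation}
With $s=t/r$ and $z=1+\mathrm{i}\lambda_0r^2/\Delta$ we have
\[
\Psi(t/r)\,\chi(-f_0(t)/\Delta)=s_1e^{-\pi z\|s\|^2}.
\]
As a function of $s$, this has a Fourier transform of modulus $|z|^{-n/2-1}|\xi_1|e^{-\pi\|\xi\|^2/|z|^2}$. The $L^1$ norm of that transform is $|z|^{n/2}/\pi$, and this norm is unchanged when the function is dilated. By \eqref{eq:nec}, Fourier inversion and \eqref{eq:flat},
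\[
\frac1{2r}\le\int\Psi(t/r)\,\chi(-f_0(t)/\Delta)\,d\tilde\nu(t)\le\frac{2E}\Delta|z|^{n/2}.
\]
Since $r^2\asymp E$, we conclude that
\[
\Delta\lesssim E^{3/2}(1+E/\Delta)^{n/2}.
\]
If $E\ge\Delta$, this says $E\gtrsim\Delta^{(n+2)/(n+3)}$. If $E<\Delta$, it gives the stronger bound $E\gtrsim\Delta^{2/3}$. The assertion on coordinatewise formulas is the case $n=1$.

Finally, suppose that $\nu_1$ has weights $w_1,\dots,w_N$ at distinct points. The mean square of the left side of \eqref{eq:flat} over the cube $[-R,R]^n$ tends to $\sum_jw_j^2$ as $R\to\infty$. Since $|\Psi|\le1$,
\[
\frac1{2r}\le\sum_j|w_j|\le\sqrt N\Big(\sum_jw_j^2\Big)^{1/2}\le\sqrt N\,\frac{2\pi E}\Delta .
\]
Hence $E^{3/2}\gtrsim\Delta N^{-1/2}$.
\end{proof}

\section{Estimation Error with Equispaced Steps}\label{s:equi}

Fix $S>0$ and let $h=S/m$. The NMXFD estimate of \cite{BCDL} is
\[
\big(\widehat G_\sigma f(x)\big)_i=\sum_{j=1}^ma_j\,\frac{f(x+\sigma jhe_i)-f(x-\sigma jhe_i)}{2\sigma jh},
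\qquad a_j=\frac{a_j'}{C_m},\quad C_m=\sum_{j=1}^ma_j',
\]
where $a_j'=2jh^2|\varphi'(jh)|$ for $j<m$ and $a_m'=mh^2|\varphi'(mh)|$. On exact data, each component has error at most $H\sigma^2S^2/6$ \cite[Section 3]{BCDL}.

It is convenient to use the weights $\omega_j=a_j/(2jh)$. They equal $h|\varphi'(jh)|/C_m$, except that the last one is halved. Since $C_m\ge\varphi(S)h^3\sum_jj^2\ge\varphi(S)S^3/3$, we have
\begin{equation}\label{eq:weights}
\omega_j>0,\qquad\sum_{j=1}^m\omega_j\lesssim1,\qquad
\omega_m+\sum_{j<m}|\omega_{j+1}-\omega_j|\lesssim\frac1m .
\end{equation}

Positivity of the weights allows us to reduce the problem to quadratics. The function $u+\rho(u)$ is nondecreasing, and therefore
\begin{equation}\label{eq:sandwich}
\rho(v-r)-2r\le\rho(u)\le\rho(v+r)+2r\qquad\text{whenever }|u-v|\le r .
\end{equation}
For a finite positive measure $\omega$ on $\R^n$ with total mass $|\omega|$, define
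\[
D(\omega)=\sup_{q\in\Q_n}\Big|\int\rho\big(q(\sigma s)/\Delta\big)\,d\omega(s)\Big| .
\]

\begin{lemma}\label{lem:transfer}
If $\omega$ is supported in $\{\|s\|\le R\}$, then for every $f\in\F_n$ and either sign,
\[
\Big|\int([f]-f)(\pm\sigma s)\,d\omega(s)\Big|\le\Delta D(\omega)+\frac H3\sigma^3R^3|\omega| .
\]
\end{lemma}

\begin{proof}
The class $\F_n$ is invariant under $t\mapsto-t$, so we may take the plus sign. Let $q$ be the Taylor polynomial of degree two of $f$ at the origin. Apply \eqref{eq:sandwich} with $u=f(\sigma s)/\Delta$, $v=q(\sigma s)/\Delta$ and $r=H\sigma^3R^3/(6\Delta)$. Then integrate, noting that $q\pm\Delta r\in\Q_n$.
\end{proof}

To bound $D(\omega)$ we use the Erd\H os--Tur\'an inequality in the following form. For any finite positive measure $\omega$, measurable real function $g$ and integer $K\ge1$,
\begin{equation}\label{eq:ET}
\Big|\int\rho(g)\,d\omega\Big|\lesssim\frac{|\omega|}K+\sum_{k=1}^K\frac1k\Big|\int\chi(kg)\,d\omega\Big| .
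\end{equation}
This holds because $\rho$ lies between two trigonometric polynomials of degree $K$ whose constant terms are $O(1/K)$ and whose $k$th coefficients are $O(1/|k|)$; see \cite{Va} or \cite[Appendix]{GK}. For equispaced points, \eqref{eq:ET} leads to an estimate of the kind used to count lattice points under a parabola (compare \cite{HL}).

\begin{lemma}\label{lem:parabola}
Let $\varepsilon>0$. For all $\gamma>0$, $\alpha,\beta\in\R$ and integers $M\ge1$,
\[
\Big|\sum_{j=1}^M\rho\Big(\frac\gamma2j^2+\alpha j+\beta\Big)\Big|\lesssim\gamma^{-1/2}+M^{1+\varepsilon}\gamma^{1/2}.
\]
\end{lemma}

The proof is given in the Appendix.

\begin{theorem}\label{th:nmx}
Let $\varepsilon>0$. For all $m\ge1$ and $\sigma>0$,
\[
E(\widehat G_\sigma)\lesssim\sigma^2+\min\Big\{\frac\Delta\sigma,\ \frac{\Delta^{3/2}}{\sigma^2}+\frac{\Delta^{1/2}}{m^{1-\varepsilon}}\Big\}.
\]
The better of the two choices $\sigma=\Delta^{1/3}$ and $\sigma=\Delta^{3/8}$ gives
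\[
E(\widehat G_\sigma)\lesssim\Delta^{3/4}+\min\big\{\Delta^{2/3},\ \Delta^{1/2}m^{\varepsilon-1}\big\}.
\]
\end{theorem}

\begin{proof}
Take $n=1$. The error on exact data is $O(\sigma^2)$, and rounding adds
\begin{equation}\label{eq:R}
\mathcal R=\frac1\sigma\sum_{j=1}^m\omega_j\Big(([f]-f)(\sigma jh)-([f]-f)(-\sigma jh)\Big).
\end{equation}
By \eqref{eq:weights}, $|\mathcal R|\lesssim\Delta/\sigma$.

For the other bound, let $\omega$ be the measure with mass $\omega_j$ at $jh$. If $q\in\Q_1$, then $q(\sigma jh)/\Delta$ has the form considered in Lemma~\ref{lem:parabola}, with $\gamma=q''Ah^2\asymp A/m^2$. Summation by parts and \eqref{eq:weights} give
\[
D(\omega)\lesssim\frac1m\Big(\frac m{A^{1/2}}+m^{\varepsilon}A^{1/2}\Big)
=\frac{\Delta^{1/2}}\sigma+\frac{\sigma\,m^{\varepsilon-1}}{\Delta^{1/2}} .
\]
By Lemma~\ref{lem:transfer}, $|\mathcal R|\lesssim\sigma^2+(\Delta/\sigma)D(\omega)$, which is the required estimate.
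\end{proof}

The term $\Delta^{1/2}/m$ is a property of the grid. A suitable quadratic meets the rounding thresholds along a whole arithmetic progression of nodes, and at those nodes the rounding errors can be given any signs.

\begin{theorem}\label{th:equi}
Let $T$ be a coordinatewise formula whose first component uses only the nodes $j\tau e_1$, $|j|\le m$. For any spacing $\tau>0$ and any real weights,
\[
E(T)\gtrsim\Delta^{3/4}+\min\big\{\Delta^{2/3},\ \Delta^{1/2}/m\big\}.
\]
\end{theorem}

\begin{proof}
Take $n=1$ and write $E=E(T)$. Theorem~\ref{th:lower} gives $E\gtrsim\Delta^{3/4}$, and we may assume $E\le c_0/2$. Let $w_j$ be the weight at $j\tau$, and let $W=\sum_j|w_j|$. The first two relations in \eqref{eq:nec} give
\begin{equation}\label{eq:W}
W\ge\frac1{m\tau},\qquad W\gtrsim E^{-1/2}.
\end{equation}

Let $I$ be the closed middle third of $[\mu,L]$, and let $p$ be the least positive integer with $|I|p^2\tau^2\ge2\Delta$. Then $p\lesssim1+\Delta^{1/2}/\tau$, and there is $\lambda\in I$ for which $\lambda p^2\tau^2/(2\Delta)$ is an integer. Choose a residue class $j_0$ modulo $p$ with $\sum_{j\equiv j_0}|w_j|\ge W/p$, and set
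\[
q(t)=\frac\Delta2+\frac\lambda2(t-j_0\tau)^2 .
\]
For $j\equiv j_0$ we have $q(j\tau)/\Delta\in\frac12+\Z$.

Take a smooth compactly supported function $u$ with $u(j\tau)=\operatorname{sign}w_j$ for $|j|\le m$. For small $\delta>0$, both functions $q\pm\delta u$ belong to $\F_1$. The number
\[
w_j\big([q+\delta u]-[q-\delta u]\big)(j\tau)
\]
is nonnegative for every $j$, and it equals $\Delta|w_j|$ when $j\equiv j_0$. The two estimates thus differ by at least $\Delta W/p$, while the two true derivatives differ by $2\delta|u'(0)|$. Letting $\delta\to0$ and using \eqref{eq:W}, we obtain
\[
E\ge\frac{\Delta W}{2p}\gtrsim\min\big\{\Delta W,\ \Delta^{1/2}\tau W\big\}
\gtrsim\min\big\{\Delta E^{-1/2},\ \Delta^{1/2}/m\big\}.
\]
Hence $E\gtrsim\Delta^{2/3}$ or $E\gtrsim\Delta^{1/2}/m$.
\end{proof}

\section{A New Choice of the Steps}\label{s:new}

Theorem~\ref{th:equi} shows that equispaced steps give only a bounded gain over CFD while $m\le\Delta^{-1/6}$. We now construct steps for which the gain predicted by the white noise model holds in the worst case, up to a logarithm, until the floor of Theorem~\ref{th:lower} is reached.

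For vectors $d_1,\dots,d_m$ spanning $\R^n$, consider the least squares formula
\begin{equation}\label{eq:new}
\widetilde Gf(x)=\Sigma^{-1}\frac1m\sum_{j=1}^m\frac{f(x+\sigma d_j)-f(x-\sigma d_j)}{2\sigma}\,d_j,
\qquad\Sigma=\frac1m\sum_{j=1}^md_jd_j^T .
\end{equation}
It has $N=2m$ nodes. For $n=1$ it is again a convex combination of central differences, with steps $\sigma d_j$ and weights proportional to $d_j^2$. Set
\[
\sigma^2=\max\Big\{\Delta^{\frac{n+2}{n+3}},\ \Delta^{2/3}\Big(\frac{\log m}m\Big)^{1/3}\Big\},
\qquad A_1=\min\{A,m\},\qquad\theta=\frac{A_1}A,\qquad B=m^3 .
\]
Let $d_1,\dots,d_m$ be independent copies of
\[
d=u+\theta v,
\]
where $u$ and $v$ are independent and uniform on the grid $\{1/B,2/B,\dots,1\}^n$. The curvature of $f$ couples the coarse part $u$ with the fine part $\theta v$, and this coupling spreads the values modulo $\Delta$ whatever the gradient is.

\begin{theorem}\label{th:new}
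There is $m_0=m_0(n)$ such that, for $m\ge m_0$ and $0<\Delta\le1$, with probability at least $1-1/m$ the matrix $\Sigma$ is invertible and
\[
E(\widetilde G)\lesssim\Delta^{(n+2)/(n+3)}+\Delta^{2/3}\Big(\frac{\log m}m\Big)^{1/3}.
\]
\end{theorem}

The steps are drawn only once. After a successful draw, the bound holds for all $f\in\F_n$ and all $x$ simultaneously.

\begin{proof}
For $1\le i\le n$ write $Y_i=e_i^Td=u_i+\theta v_i\in(0,2]$.

\smallskip\noindent\emph{The mean rounding error.}
Let $q\in\Q_n$ have Hessian $Q$, and put $P=q(\sigma d)/\Delta$. Then
\[
P=P_1(u)+P_2(v)+A_1u^TQv
\]
for some real functions $P_1,P_2$. We claim that, for $k\ge1$ and any complex functions $a,b$ on the grid with $|a|,|b|\le1$,
\begin{equation}\label{eq:bilinear}
\big|\mathbb E\,a(u)b(v)\chi(kA_1u^TQv)\big|\lesssim(kA_1)^{-n/2}+\frac{kA_1}B .
\end{equation}
This is a simple case of the double large sieve \cite{BI}. To prove it, extend $a$ and $b$ as constants on the grid cells of $(0,1]^n$, and by zero outside. Replacing the expectation by the integral over $(0,1]^{2n}$ changes it by $O(kA_1/B)$. That integral is $\int a(u)\hat b(-kA_1Qu)\,du$. By the Cauchy--Schwarz inequality and Plancherel's theorem, its modulus is at most $\det(kA_1Q)^{-1/2}$. This proves \eqref{eq:bilinear}.

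The quantity $\mathbb E\,Y_i\chi(kP)$ is a sum of two expectations of the form \eqref{eq:bilinear}. Apply \eqref{eq:ET} with $K=m$ to the positive measure $Y_i\,d\mathbb P$. Uniformly in $q\in\Q_n$, we get
\begin{equation}\label{eq:mean}
|\mathbb E\,Y_i\rho(P)|\lesssim\frac1m+A_1^{-n/2}+\frac{mA_1}B\lesssim A^{-n/2}+m^{-1/2}.
\end{equation}

\smallskip\noindent\emph{One sample serves all quadratics.}
The phase $P$ is a polynomial of degree at most two in the integer vector $z=(Bu,Bv)\in\{1,\dots,B\}^{2n}$. Such a polynomial has $\kappa=(n+1)(2n+1)$ coefficients. Let $J=\kappa B^2m$, and let $\mathcal P$ be the set of these polynomials with coefficients in $J^{-1}\Z$. For every $P$ there is $P^*\in\mathcal P$ with $|P-P^*|\le1/m$ on the grid. Also $P^*\pm1/m\in\mathcal P$.

Since $z$ has integer entries, $\rho(P^*(z))$ depends only on the coefficients modulo one. Hence $\mathcal P$ produces at most $J^\kappa$ distinct functions $\rho(P^*)$, and $\log J^\kappa\lesssim\log m$. Write $\mathbb E_m$ for the average over the $m$ samples. Hoeffding's inequality and a union bound show that, with probability at least $1-1/(2m)$,
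\begin{equation}\label{eq:hoeff}
\max_i\ \sup_{P^*\in\mathcal P}\big|(\mathbb E_m-\mathbb E)\,Y_i\rho(P^*)\big|\le C\Big(\frac{\log m}m\Big)^{1/2}.
\end{equation}
Two applications of \eqref{eq:sandwich} give
\[
\rho(P)\le\rho\Big(P^*+\frac1m\Big)+\frac2m\le\rho\Big(P+\frac2m\Big)+\frac4m .
\]
We use the first inequality under $\mathbb E_m$, then \eqref{eq:hoeff}, and then the second inequality under $\mathbb E$. The result is
\[
\mathbb E_mY_i\rho(P)\le\mathbb E\,Y_i\rho\Big(P+\frac2m\Big)+\frac8m+C\Big(\frac{\log m}m\Big)^{1/2}.
\]
The phase $P+2/m$ comes from $q+2\Delta/m\in\Q_n$, so \eqref{eq:mean} applies to it. The lower bound is symmetric. Thus the positive measure $\omega^{(i)}$ with mass $e_i^Td_j/m$ at each $d_j$ satisfies
\begin{equation}\label{eq:Dnew}
D(\omega^{(i)})\lesssim A^{-n/2}+\Big(\frac{\log m}m\Big)^{1/2},\qquad i=1,\dots,n .
\end{equation}

\smallskip\noindent\emph{The total error.}
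We have $\mathbb E\,dd^T\succeq\operatorname{Cov}(u)=\frac{1-B^{-2}}{12}I$, and the entries of $dd^T$ lie in $[0,4]$. By Hoeffding's inequality, $\Sigma\succeq I/20$ with probability at least $1-1/(2m)$ once $m\ge m_0(n)$.

On exact data the $j$th difference quotient in \eqref{eq:new} equals $d_j^T\nabla f(x)+O(\sigma^2)$. Hence $\|\widetilde Gf-\nabla f\|\lesssim\sigma^2$. Lemma~\ref{lem:transfer} and \eqref{eq:Dnew} bound the effect of rounding, and we obtain
\[
E(\widetilde G)\lesssim\sigma^2+\frac\Delta\sigma\Big(A^{-n/2}+\Big(\frac{\log m}m\Big)^{1/2}\Big).
\]
By the choice of $\sigma$, the right side is at most $3\sigma^2$.
\end{proof}

Taking $m=\lfloor N/2\rfloor$ and recalling Theorem~\ref{th:lower}, we obtain the best accuracy available for a given number of evaluations.

\begin{corollary}
For $N\ge2m_0$, the infimum $E_N$ of $E(T)$ over linear formulas with $N$ nodes satisfies
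\[
\Delta^{\frac{n+2}{n+3}}+\Delta^{2/3}N^{-1/3}\ \lesssim\ E_N\ \lesssim\ \Delta^{\frac{n+2}{n+3}}+\Delta^{2/3}\Big(\frac{\log N}N\Big)^{1/3}.
\]
\end{corollary}

The case $n=1$ of \eqref{eq:new} can also be applied along each axis. This gives a mixed scheme with the same cost $2mn$ as NMXFD and with error $O(\Delta^{3/4}+\Delta^{2/3}(\log m/m)^{1/3})$.

\section{Relative Error and Gradient Descent}\label{s:descent}

The use of NMXFD in optimization algorithms is left to future work in \cite{BCDL}. One might expect the floor $\Delta^{3/4}$ to limit the accuracy of a descent method. It does not, because the term responsible for it can be bounded by a multiple of the gradient.

\begin{theorem}\label{th:rel}
Let $\Delta^{1/2}\le\sigma\le1$ and $m\ge1$. For all $f\in\F_n$ and $x\in\R^n$,
\[
\big\|\widehat G_\sigma[f](x)-\nabla f(x)\big\|\lesssim\frac\Delta{\sigma^2}\|\nabla f(x)\|+\sigma^2+\frac\sigma m .
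\]
\end{theorem}

\begin{proof}
Take $n=1$ and $x=0$. Let $\sigma s_0$ be the minimizer of $f$, so that $|s_0|\le|f'(0)|/(\mu\sigma)$. Since $\Delta\le\sigma^2$, it suffices to show that the rounding term \eqref{eq:R} satisfies
\begin{equation}\label{eq:claim}
|\mathcal R|\lesssim\frac\Delta\sigma\Big(|s_0|+\sigma+\frac Am\Big).
\end{equation}
For $|s_0|\ge1$ this follows from $|\mathcal R|\lesssim\Delta/\sigma$. Assume $|s_0|<1$, and put
\[
g(s)=\rho\big(f(\sigma s)/\Delta\big),\qquad w(s)=s\varphi(s)\mathbf 1_{[-S,S]}(s).
\]
On $[-S,S]$ the function $f(\sigma s)/\Delta$ has at most two monotone pieces and total variation $O(A)$. As $A\ge1$, the product $gw$ also has total variation $O(A)$. The number $C_m\sigma\mathcal R/\Delta$ is exactly the trapezoidal sum of $gw$ on $[-S,S]$ with step $h$. Therefore
\begin{equation}\label{eq:trap}
\frac\sigma\Delta|\mathcal R|\lesssim\Big|\int gw\,ds\Big|+\frac Am .
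\end{equation}

We now choose a variable in which $g$ is even. Let $\lambda=f''(\sigma s_0)$, and write
\[
f(\sigma s)-f(\sigma s_0)=\tfrac12\sigma^2(s-s_0)^2\,b_1(s),\qquad f'(\sigma s)=\sigma(s-s_0)\,b_2(s).
\]
The functions $b_1,b_2$ are averages of $f''$ between $\sigma s_0$ and $\sigma s$. They lie in $[\mu,L]$ and differ from $\lambda$ by at most $H\sigma|s-s_0|$. Define
\[
y(s)=(s-s_0)\sqrt{b_1(s)/\lambda},\qquad\text{so that}\qquad y'(s)=\frac{b_2(s)}{\sqrt{\lambda b_1(s)}}\asymp1 .
\]
Then $y$ is an increasing $C^1$ bijection of $\R$, and $f(\sigma s)=f(\sigma s_0)+\frac12\lambda\sigma^2y(s)^2$. So $g$ is an even function of $y$. Since $w$ is odd,
\[
\int g(s)\,w(y(s))\,y'(s)\,ds=0 .
\]
Both $w(s)$ and $w(y(s))$ vanish outside an interval $|s|\le C$. On that interval $|y'-1|\lesssim\sigma$ and $|y(s)-s|\le\eta$, with $\eta\lesssim|s_0|+\sigma$. The difference $|w(s)-w(y(s))|$ is at most the variation of $w$ on $[s-\eta,s+\eta]$, and the integral of this variation over $s$ is $2\eta\operatorname{Var}(w)$. Hence
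\[
\Big|\int gw\,ds\Big|\le\int\big|w(s)-w(y(s))\,y'(s)\big|\,ds\lesssim|s_0|+\sigma .
\]
Together with \eqref{eq:trap}, this proves \eqref{eq:claim}.
\end{proof}

\begin{corollary}
There are constants $K\ge1$ and $C$ with the following property. Let $\Delta\le K^{-2}$ and $\sigma=K\Delta^{1/2}$, and let $f\in\F_n$ have minimizer $x^*$. From any starting point, the iteration
\[
x^{k+1}=x^k-\frac1L\widehat G_\sigma[f](x^k)
\]
satisfies
\[
f(x^k)-f(x^*)\le\Big(1-\frac\mu{2L}\Big)^k\big(f(x^0)-f(x^*)\big)+C\Big(\Delta+\frac{\Delta^{1/2}}m\Big)^2 .
\]
In particular, $\limsup_k\|x^k-x^*\|\lesssim\Delta+\Delta^{1/2}/m$. Conversely, any estimate of $x^*$ based on $[f]$ has worst-case error $\gtrsim\Delta$ over $\F_n$, even if all values of $[f]$ are known.
\end{corollary}

\begin{proof}
For $K$ large enough, Theorem~\ref{th:rel} bounds the error $\delta^k$ of the $k$th gradient estimate by
\[
\|\delta^k\|\le\tfrac12\|\nabla f(x^k)\|+\zeta,\qquad\zeta\lesssim\Delta+\Delta^{1/2}/m .
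\]
Since $\nabla f$ is $L$-Lipschitz,
\[
f(x^{k+1})\le f(x^k)-\frac{\|\nabla f(x^k)\|^2}{2L}+\frac{\|\delta^k\|^2}{2L}
\le f(x^k)-\frac{\|\nabla f(x^k)\|^2}{4L}+\frac{\zeta^2}L .
\]
Strong convexity gives $\|\nabla f(x)\|^2\ge2\mu(f(x)-f(x^*))\ge\mu^2\|x-x^*\|^2$. Both upper bounds follow by iterating.

For the converse, fix a smooth function $\Phi$ supported in $\{\|s\|^2\le1/(2\lambda_0)\}$ with $\nabla\Phi(0)=e_1$. Let
\[
f_1(t)=f_0(t)+c\Delta^{3/2}\Phi(t/\Delta^{1/2}).
\]
If $c$ is a small constant, then $f_1\in\F_n$ and $|f_1-f_0|<\Delta/4$. Wherever the two functions differ we have $0\le f_0\le\Delta/4$, so $[f_1]=[f_0]$ everywhere. The minimizer of $f_0$ is the origin, while that of $f_1$ has norm at least $\|\nabla f_1(0)\|/L=c\Delta/L$.
\end{proof}

\section{Conclusions}\label{s:concl}

On strongly convex functions, mixed finite differences filter rounding errors with a deterministic guarantee. NMXFD improves the classical order $\Delta^{2/3}$ to $\Delta^{3/4}$, which is the limit for coordinatewise formulas, but its equispaced steps delay the gain. Steps on two scales remove the delay. When they are allowed to leave the axes they reach $\Delta^{(n+2)/(n+3)}$, which is the limit for all linear formulas. Inside gradient descent, NMXFD with $m\ge\Delta^{-1/2}$ locates the minimizer to the best order that the data permit.

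The rates for the two filters are sharp up to constants. For finitely many nodes, the factors $m^\varepsilon$ and $(\log N)^{1/3}$ remain between the upper and lower bounds, and the steps of Section~\ref{s:new} come from a random draw rather than an explicit rule. The constants depend on the dimension. The model assumes that an accurate value is rounded once, so it does not cover errors of size $\Delta$ accumulated inside the evaluation. Finally, Theorems~\ref{th:lower} and~\ref{th:equi} concern linear formulas with fixed nodes. They do not apply to adaptive sampling, or to nonlinear methods such as consistent reconstruction \cite{GVT}.

\appendix
\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:parabola}]
The bound is trivial for $\gamma>1$. For $\gamma\le1$, split the sum into at most $1+2M\gamma$ blocks, each of length at most $1/\gamma$. A shift of the index changes only $\alpha$ and $\beta$, and the asserted bounds for the blocks add up to the asserted bound for the whole sum. We may therefore assume $M\gamma\le1$.

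Let
\[
U_k=\sum_{j=1}^M\chi\Big(k\Big(\frac\gamma2j^2+\alpha j+\beta\Big)\Big),\qquad K_0=\frac1{M\gamma}\ge1 .
\]
By \eqref{eq:ET} with $K=M$, the sum in the lemma is $O(1+\sum_{k\le M}|U_k|/k)$.

Van der Corput's second derivative test \cite[Theorem 2.2]{GK} gives
\[
|U_k|\lesssim M(k\gamma)^{1/2}+(k\gamma)^{-1/2}.
\]
For $k\le K_0$ the first term is at most the second. These frequencies therefore contribute $O(\gamma^{-1/2})$.

For the remaining frequencies we use Weyl differencing. Let
\[
F(u)=\min\Big\{M,\ \frac1{2\operatorname{dist}(u,\Z)}\Big\}.
\]
Expanding $|U_k|^2$ and summing the geometric series for each difference $l$ of the indices gives
\[
|U_k|^2\le M+2\sum_{l=1}^MF(\gamma kl).
\]
Let $K_0\le K\le M$. By the divisor bound, an integer $v\le M^2$ has $O(M^{\varepsilon/2})$ representations $v=kl$. Hence
\[
\sum_{k\le K}|U_k|^2\lesssim KM+M^{\varepsilon/2}\sum_{1\le v\le KM}F(\gamma v).
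\]
Since $KM\gamma\ge1$, the points $\gamma v$ lie in at most $2KM\gamma$ intervals $[a,a+1]$ with $a\in\Z$. On each half of such an interval $F$ is monotone. As $M\le1/\gamma$, each interval contributes at most
\[
2M+\frac1\gamma\int_0^1F(u)\,du\lesssim\frac{\log2M}\gamma .
\]
It follows that $\sum_{k\le K}|U_k|^2\lesssim KM^{1+\varepsilon}$. By the Cauchy--Schwarz inequality,
\[
\sum_{K/2<k\le K}\frac{|U_k|}k\lesssim M^{(1+\varepsilon)/2}.
\]
We add these bounds over those $K=M,M/2,M/4,\dots$ that are at least $K_0$. There are $O(\log2M)$ of them, and their ranges cover $K_0<k\le M$. The sum in the lemma is therefore $O(\gamma^{-1/2}+M^{1/2+\varepsilon})$. Finally,
\[
2M^{1/2+\varepsilon}\le\gamma^{-1/2}+M^{1+2\varepsilon}\gamma^{1/2},
\]
and replacing $\varepsilon$ by $\varepsilon/2$ completes the proof.
\end{proof}

\end{document}
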